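# Adaptive Bilevel Optimization on Riemannian Manifolds without Curvature Bounds or Lower-Level Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaRHD method of Shi, Xiao and Jiang solves Riemannian bilevel problems without knowing their constants. It reaches squared hypergradient norm $\epsilon$ with $\mathcal O(1/\epsilon)$ outer iterations and $\mathcal O(1/\epsilon^2)$ oracle calls, provided the lower level is strongly convex on a Hadamard manifold of bounded curvature. We give an adaptive method that works on arbitrary complete manifolds and allows a nonconvex lower level with non-isolated minimizers satisfying an error bound. It needs $\mathcal O(1/\epsilon)$ gradients and $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ Hessian-vector products. If the hyperobjective is smooth of some unknown order $p\in[1,3]$, the same method reduces the exponent from $1$ to $(3p+1)/(4p)$. For $p=3$ this means $\mathcal O(\epsilon^{-5/6})$ gradients in $\mathcal O(\epsilon^{-2/3})$ outer iterations. The bounds hold for all $\epsilon$ below a threshold, and neither they nor the threshold involve curvature or dimension. A variant uses gradients only.

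## 1 Introduction

Bilevel problems with manifold-valued variables occur in meta-learning, representation learning and robust estimation [2, 3]. We study Riemannian bilevel optimization (RBO) in the form

$$
\min_{x\in\mathcal M_x}F(x):=f(x,y),\qquad y\in S(x):=\operatorname*{arg\,min}_{y'\in\mathcal M_y}g(x,y'),\tag{1}
$$

where $f(x,\cdot)$ is constant on $S(x)$. This requirement is automatic when the lower-level minimizer is unique.

Shi, Xiao and Jiang [1] gave the first method for (1) that needs no problem constants. Its oracle complexity exceeds that of tuned methods by a factor $1/\epsilon$. They ask whether this factor can be removed, and whether strong convexity can be relaxed. We do both, and we also go below $1/\epsilon$ on smoother problems. There are three difficulties.

(i) Accelerated methods carry information between tangent spaces, or pull the objective back to one of them. Both operations normally bring curvature into the bounds.

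(ii) Without strong convexity, the lower-level Hessian may be singular on $S(x)$ and indefinite nearby.

(iii) Hypergradients are inexact, and the order of smoothness that determines the right step length is unknown.

### 1.1 Related works

Table 1 lists the closest bilevel results. Appendix A discusses single-level methods and the origins of our tools.

**Table 1.** Total oracle calls for $\|\mathcal GF\|^2\le\epsilon$, up to logarithms. "SC" means strongly convex and "PŁ" means Polyak–Łojasiewicz. The order $p$ is that of Definition 2.1.

| Method | Space | Adaptive | Lower level | $p$ | Calls |
|---|---|---|---|---|---|
| S-TFBO [5] | Euclidean | yes | SC | 1 | $\epsilon^{-1}$ |
| AF²BA [6] | Euclidean | yes | uniform PŁ | 1 | $\epsilon^{-1}$ |
| RAHGD [7] | Euclidean | no | SC | 2 | $\epsilon^{-7/8}$ |
| RHGD [2], RieBO [3] | Riemannian | no | SC | 1 | $\epsilon^{-1}$ |
| RF²SA [4] | Riemannian | no | SC | 1 | $\epsilon^{-3/2}$ |
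| AdaRHD [1] | Riemannian | yes | SC | 1 | $\epsilon^{-2}$ |
| **This paper** | any complete manifolds | yes | error bound | any in $[1,3]$ | $\epsilon^{-(3p+1)/(4p)}$ |

### 1.2 Contributions

(i) We reduce the lower-level gradient complexity of [1] from $\mathcal O(1/\epsilon^2)$ to $\mathcal O(1/\epsilon)$. We also drop its curvature assumption and replace strong convexity by an error bound, so $\mathcal M_y$ may be compact.

(ii) The same algorithm adapts to higher smoothness. Its exponents $1$, $7/8$ and $5/6$ at $p=1,2,3$ are optimal among dimension-free bounds for deterministic methods with first-order access to $f$.

(iii) The guarantees do not depend on curvature. Criscitiello and Boumal [8] ask whether such dependence is unavoidable for accelerated nonconvex Riemannian optimization. The single-level case of our theorem shows that it is avoidable for first-order critical points, given parallel transport.

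## 2 Preliminaries

Following [1], $\mathcal G$ denotes the Riemannian gradient, $\mathcal H_yg$ the Hessian in $y$, and $\mathcal G^2_{xy}g:T_y\mathcal M_y\to T_x\mathcal M_x$ the cross derivative. For $u\in T_x\mathcal M$, let $\mathcal P_u$ be parallel transport along $a\mapsto\mathrm{Exp}_x(au)$, $a\in[0,1]$. Tensors at the two ends of a geodesic segment are compared in operator norm after transport along that segment.

**Definition 2.1.** Let $p\in[1,3]$, $k=\lceil p\rceil$ and $L_p>0$. A $C^k$ function $F$ is *$(p,L_p)$-smooth* on an open set $\Omega$ if its covariant derivative $\nabla^kF$ changes by at most $L_p\ell^{\,p-k+1}$ along every geodesic segment of length $\ell$ in $\Omega$.

For $p>1$, let $B$ be the Hessian of $F$. Put $\mathcal T[u,v,w]=(\nabla_uB)[v,w]$ if $p>2$, and $\mathcal T=0$ otherwise. On a curved manifold $\mathcal T$ need not be fully symmetric, and we never permute its arguments.

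**Proposition 2.1.** Let $F$ be $(p,L_p)$-smooth with $p>1$, and let the segment from $x$ to $x'=\mathrm{Exp}_x(u)$ lie in $\Omega$. Then

$$
\begin{aligned}
F(x')&\approx F(x)+\langle\mathcal GF(x),u\rangle+\tfrac12B_x[u,u]+\tfrac16\mathcal T_x[u,u,u],\\
\mathcal GF(x')&\approx\mathcal GF(x)+B_xu+\tfrac12\mathcal T_x[u,u,\cdot],\\
B_{x'}&\approx B_x+\mathcal T_x[u,\cdot,\cdot],\\
\mathcal T_{x'}&\approx\mathcal T_x .
\end{aligned}
$$

The errors are at most $L_p\|u\|^{p+1}$, $L_p\|u\|^p$, $L_p\|u\|^{p-1}$ and $L_p\|u\|^{p-2}$, respectively. The last error is zero if $p\le2$.

This is the one-variable Taylor formula in a parallel frame along the segment.

## 3 Adaptive Riemannian hypergradient Krylov algorithm

The inputs are $x_0$, $y_0$ and $\epsilon\in(0,1)$. Throughout,

$$
\delta=\sqrt\epsilon/5,\qquad \omega=\delta^4,\qquad \tau=\delta^{10}.
$$

### 3.1 Approximate Riemannian hypergradient

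Let $\mathrm{Solve}(H,c,\eta)$ run MINRES [17] from zero on $(H+\eta^2I)z=c$ until the residual norm is at most $\eta^3$. The shift handles the small eigenvalues of either sign that occur near $S(x)$.

**Algorithm 1** (estimate at $x$, started from $y$).

1. While $\gamma:=\|\mathcal G_yg(x,y)\|>\tau$:
   - if $\gamma>\delta^{1/5}$, set $y\leftarrow\mathrm{Exp}_y(-\delta^{1/4}\mathcal G_yg)$;
   - otherwise set $y\leftarrow\mathrm{Exp}_y\big(\gamma\,\mathrm{Solve}(\mathcal H_yg,-\mathcal G_yg/\gamma,\gamma^{1/4})\big)$.
2. Compute $v=\mathrm{Solve}(\mathcal H_yg,\mathcal G_yf,\tau^{1/4})$.
3. Return $\widehat F(x)=f(x,y)$ and $\widehat G(x)=\mathcal G_xf-\mathcal G^2_{xy}g[v]$. Store them together with $y$.

The first call starts from $y_0$. Every later call starts from the $y$ stored at the current outer iterate.

### 3.2 The algorithm AdaRHK

Appendix B defines a truncated conjugate gradient routine $\mathrm{TCG}(z,b,\alpha,r)$. It works with a model

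$$m(w)=\langle b,w\rangle+\tfrac12\widehat B[w,w]$$

on $T_z\mathcal M_x$, where $\widehat B$ is built from differences of $\widehat G$. It returns a vector $w$ with $\|w\|\le r$, of one of two kinds:

- a *descent* step, with $m(w)=-\alpha r/2$;
- a *solved* step, whose residual $s=b+\widehat Bw$ satisfies $\|s\|\le\alpha$.

For $u,w\in T_z\mathcal M_x$, we write

$$
\Gamma_z(u,w)=\mathrm{Exp}_{\mathrm{Exp}_z(u)}(\mathcal P_uw)
$$

for the endpoint of the broken geodesic that follows $u$ and then $w$.

**Algorithm 2** (AdaRHK). Set $r=\delta^{1/4}$. For $t=0,1,\dots$:

1. Set $z_0=x_t$ and $e_0=0$. For levels $k=0,1,\dots$, put
$$\delta_k=2^{-k}\delta,\qquad r_k=4^{-k}r,\qquad E_k=\delta_kr_k/2,\qquad\sigma_k=128\cdot4^k,$$
and do the following.
   - (a) If $\|\widehat G(z_k)\|\le4\delta$, output $z_k$ and stop.
   - (b) Set $b_k=\widehat G(z_k)-e_k$ and $w_k=\mathrm{TCG}(z_k,b_k,\delta_k,r_k)$.
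   - (c) If $w_k$ is a descent step, go to Step 2 with the trial set
$$\mathcal Z=\begin{cases}\{\mathrm{Exp}_{z_0}(w_0/2),\ \mathrm{Exp}_{z_0}(-w_0)\},&k=0,\\ \{\Gamma_{z_k}(\pm\sqrt{2\sigma_k}\,u_k,\sigma_kw_k),\ \mathrm{Exp}_{z_k}(-\sigma_kw_k)\},&k\ge1.\end{cases}$$
   - (d) Otherwise let $s_k$ be the residual, and set
$$z_{k+1}=\mathrm{Exp}_{z_k}(w_k),\qquad u_{k+1}=\mathcal P_{w_k}w_k,\qquad e_{k+1}=\mathcal P_{w_k}(e_k+s_k).$$
   - (e) If $\widehat F(z_{k+1})-\widehat F(z_k)-\langle e_k,w_k\rangle>E_k$, go to Step 2 with $\mathcal Z=\{\mathrm{Exp}_{z_k}(-\sigma_kw_k)\}$.
2. Add $\mathrm{Exp}_{x_t}(-r\widehat G(x_t)/\|\widehat G(x_t)\|)$ to $\mathcal Z$, and let $z$ minimize $\widehat F$ over $\mathcal Z$.
3. If $\widehat F(z)\le\widehat F(x_t)-E_0/4$, *accept* and set $x_{t+1}=z$. Otherwise *reject*, set $x_{t+1}=x_t$, and halve $r$.

The vector $e_k$ collects the residuals that have already been tolerated. Hence, for $k\ge1$, the vector $b_k$ is essentially the third-order term created by the preceding step. Each level either removes this term or converts it into a decrease of $F$.

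### 3.3 Convergence analysis

#### 3.3.1 Definitions and assumptions

**Definition 3.1.** We call $x$ *$\epsilon$-stationary* if $\|\mathcal GF(x)\|^2\le\epsilon$.

**Assumption 3.1.** The manifolds are connected and complete, $f$ is $C^1$, and $g$ is $C^2$. Each $S(x)$ is nonempty, $f(x,\cdot)$ is constant on it, and $x\mapsto\operatorname{dist}(y,S(x))$ is continuous for every $y$. Moreover, $F(x_0)-\inf F\le\Delta$ for some $\Delta>0$.

Fix an open set $\Omega$ containing all points within distance $1$ of $\{F\le F(x_0)\}$. Fix $D\in(0,\infty]$, and let

$$\mathcal U=\{(x,y):x\in\Omega,\ \operatorname{dist}(y,S(x))<D\}.$$

**Assumption 3.2.** For some $\mu>0$, we have $\mu\operatorname{dist}(y,S(x))\le\|\mathcal G_yg(x,y)\|$ on $\mathcal U$. Every $y$ with $g(x_0,y)\le g(x_0,y_0)$ lies within $D/2$ of $S(x_0)$.

**Assumption 3.3.** On $\mathcal U$ we have $\|\mathcal G_yf\|\le l_f$ and $\|\mathcal H_yg\|,\|\mathcal G^2_{xy}g\|\le L_g$, where $L_g\ge\mu$. Along geodesic segments in $\mathcal U$ on which one variable is fixed, $\mathcal G_xf$ and $\mathcal G_yf$ are $L_f$-Lipschitz, and $\mathcal H_yg$ and $\mathcal G^2_{xy}g$ are $\rho$-Lipschitz.

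We write $\kappa=L_g/\mu$ and $\Delta_g=g(x_0,y_0)-\min g(x_0,\cdot)$.

Geodesic strong convexity implies the error bound and gives a unique, continuous minimizer. So the assumptions of [1] imply ours, whether they are imposed globally ($D=\infty$) or on a set containing a tube as in Assumption 3.2. The uniform PŁ setting of [6] is also covered, by Lemmas 2.1, 2.2 and 4.3 there.

An example outside both settings is $g(x,Y)=\operatorname{tr}(Y^\top A(x)Y)$ on a Stiefel manifold. Here $A$ is symmetric and smooth on a compact $\mathcal M_x$, with a gap after the selected eigenvalues. The function $f$ is smooth and depends on $Y$ through $YY^\top$, and $y_0$ is close enough to $S(x_0)$.

#### 3.3.2 Convergence results

Assumptions 3.1–3.3 are in force from now on.

**Proposition 3.1.** The function $F$ is differentiable on $\Omega$, and at any $y\in S(x)$,

$$\mathcal GF(x)=\mathcal G_xf-\mathcal G^2_{xy}g\,(\mathcal H_yg)^\dagger\,\mathcal G_yf.$$

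It is $(1,L_F)$-smooth with $L_F=(L_f+\rho l_f/\mu)(1+\kappa)^2$.

Let $L$ be any constant for which $F$ is $(1,L)$-smooth on $\Omega$. Let $(p,L_p)$ be any pair for which it is $(p,L_p)$-smooth there, with $L_1=L$. The choice $p=1$, $L=L_F$ is always available.

The *problem constants* are $p,L,L_p,\mu,L_g,L_f,l_f,\rho,D,\Delta$ and $\Delta_g$. The phrase *for small $\epsilon$* means for all $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ depends only on these constants. In the remaining statements and proofs, $\mathcal O$ hides absolute constants, while $\mathcal O_*$ may also hide problem constants.

**Lemma 3.1** (accuracy and cost of an estimate). Let $\epsilon$ be small. Consider the first call of Algorithm 1, or a call whose starting $y$ was stored at a point joined to $x$ by a geodesic in $\Omega$ of length at most $200\delta^{1/4}$. Then

$$|\widehat F(x)-F(x)|\le\omega,\qquad\|\widehat G(x)-\mathcal GF(x)\|\le\omega .$$

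The call uses one value and one gradient of $f$, one cross-derivative product, $\mathcal O(1)$ gradients of $g$, and $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ Hessian-vector products. The first call uses at most $1/\delta$ further gradients of $g$.

The next lemma explains the trial sets. It is what lets us use third-order smoothness without any control of curvature.

**Lemma 3.2** (cancellation along broken geodesics). Let $p>1$, $\sigma>0$ and $u,w\in T_z\mathcal M_x$, and suppose the segments involved lie in $\Omega$. Then

$$
\tfrac89F(\mathrm{Exp}_z(w/2))+\tfrac19F(\mathrm{Exp}_z(-w))-F(z)
=\tfrac13\big(\langle\mathcal GF(z),w\rangle+\tfrac12B_z[w,w]\big)+\mathcal O(L_p\|w\|^{p+1}).\tag{2}
$$

With $R=\max\{\sqrt{2\sigma}\|u\|,\sigma\|w\|\}$, we also have

$$
\begin{aligned}
&\tfrac14\sum_\pm F(\Gamma_z(\pm\sqrt{2\sigma}\,u,\sigma w))+\tfrac12F(\mathrm{Exp}_z(-\sigma w))-F(z)\\
&\qquad=\tfrac\sigma2B_z[u,u]+\tfrac{\sigma^2}2\big(\mathcal T_z[u,u,w]+B_z[w,w]\big)+\mathcal O(L_pR^{p+1}).
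\end{aligned}\tag{3}
$$

**Proposition 3.2.** There is an absolute constant $\theta\in(0,1)$ with the following property. Let $r_*=(\theta\delta/L_p)^{1/p}$ and let $\epsilon$ be small. Consider an outer iteration with $F(x_t)\le F(x_0)$ and $r_*/2\le r\le\delta^{1/4}$.

(a) The iteration makes $\mathcal O(1+\sqrt{Lr/\delta})$ estimates, all within distance $200\delta^{1/4}$ of $x_t$.

(b) If $r\le r_*$, the iteration stops the algorithm or is accepted.

**Theorem 3.1.** Suppose Assumptions 3.1–3.3 hold and $F$ is $(p,L_p)$-smooth on $\Omega$, with $p\in[1,3]$. For small $\epsilon$, AdaRHK outputs an $\epsilon$-stationary point after

$$
T=\mathcal O\big(\Delta L_p^{1/p}\,\epsilon^{-\frac{p+1}{2p}}\big)\ \text{ outer iterations}
\quad\text{and}\quad
N=\mathcal O\big(\Delta L^{1/2}L_p^{1/(2p)}\,\epsilon^{-\frac{3p+1}{4p}}\big)\ \text{ estimates}.
$$

The algorithm uses none of the problem constants, so the theorem applies to every valid pair $(p,L_p)$.

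As in [1], let $G_f$ and $G_g$ count gradients of $f$ and $g$, and let $JV_g$ and $HV_g$ count cross-derivative and Hessian-vector products.

**Corollary 3.1.** Let $N_p=\Delta L^{1/2}L_p^{1/(2p)}\epsilon^{-(3p+1)/(4p)}$.

(a) For small $\epsilon$,
$$G_f,\ G_g,\ JV_g=\mathcal O(N_p),\qquad HV_g=\mathcal O(\sqrt\kappa\,N_p\log(1/\epsilon)).$$
Under the assumptions of [1] alone, this holds with $N_1=L_F\Delta/\epsilon$.

(b) Given a sufficiently large budget of $n$ estimates instead of $\epsilon$, restarting AdaRHK yields a point with $\|\mathcal GF\|^2=\mathcal O_*(n^{-4p/(3p+1)})$.

(c) Suppose $f$ and $g$ are $C^\infty$, $\mathcal H_yg\succeq\mu I$ everywhere, and $\mathcal M_x$ is compact. Then the assumptions hold with $p=3$ for any $x_0,y_0$, and the rate in (b) is $n^{-6/5}$.

**Remark 3.1.** If $l_f,L_f,L_g,\rho$ and $\Delta$ are of order one, the total for $p=1$ is $\tilde{\mathcal O}(\kappa^{7/2}/\epsilon)$. The corresponding bounds in [3, 6] have $\kappa^4$.

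Taking $f(x,y)=F(x)$ and $g(x,y)=y^2/2$ embeds Euclidean single-level minimization in our class. In high dimension, deterministic first-order methods need $\Omega(\eta^{-2})$ queries to reach gradient norm $\eta$ for $p=1$ [10]. They need $\Omega(\eta^{-7/4})$ for $p=2$ and $\Omega(\eta^{-5/3})$ for $p=3$ [11]. With $\eta=\sqrt\epsilon$, these match the exponents of $G_f$.

### 3.4 Extension to gradient-only oracles

AdaRHK reads values of $f$, which AdaRHD does not. Both these values and the second-order oracles can be removed.

**Theorem 3.2.** There are variants of AdaRHK, also free of problem constants, that output an $\epsilon$-stationary point for small $\epsilon$ at the following costs.

(a) Without second-order oracles, $G_f=\mathcal O(N_p)$ and $G_g=\mathcal O(\sqrt\kappa N_p\log(1/\epsilon))$.

(b) Without function values, and if $\Omega=\mathcal M_x$, Corollary 3.1(a) holds with $\Delta$ replaced by $(1+\Delta)^2$.

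The two modifications can be combined.

Variant (b) uses the same oracles for $f$ and $g$ as [1].

## 4 Conclusion

Adaptivity in RBO costs no power of $1/\epsilon$, and it requires neither curvature bounds nor lower-level convexity. A single algorithm also attains the accelerated Euclidean exponents on all complete manifolds.

The results have limits. They concern oracle complexity in exact arithmetic, the threshold $\epsilon_0$ can be very small, and we report no experiments. They bound the hypergradient at the returned point, whereas [1] bounds its mean square over the iterates. The method uses exponential maps and parallel transport, and we prove no analogue of the retraction theorem in [1]. Whether the logarithm in $HV_g$ can be removed in this generality is left open.

# Appendix

## A Related works

**Euclidean acceleration.** In our normalization, Carmon et al. [9] obtained the exponents $7/8$ and $5/6$ up to logarithms. Xiong et al. [12] reach $5/6$ without problem constants, also up to logarithms. The methods of [13, 14] adapt to Hölder continuous Hessians. Cancelling a cubic term by stepping in both directions along a line comes from [9, 24], and (2) is a form of that idea. Identity (3) is related to Nesterov's bound on the third derivative of a convex function by its Hessian [19].

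**Riemannian acceleration.** Criscitiello and Boumal [8] obtain the exponent $7/8$ for single-level problems, including a backtracking version. They need no parallel transport, but they assume bounds on the curvature tensor and its covariant derivative. Finite-difference Riemannian Hessians appear in [20].

**Krylov methods.** Our routine combines truncated conjugate gradients [16] with minimal residual smoothing [18]. See [15] for the complexity of Euclidean trust-region Newton-CG methods.

**Non-isolated minimizers.** The Hessian spectral gap implied by an error bound is known from [21], and superlinear convergence of regularized Newton steps from [22]. The Euclidean form of Proposition 3.1 under uniform PŁ is in [23]. We prove the versions that we use.

## B Truncated conjugate gradient algorithm

Fix $z$ and $b\ne0$, and put $h=\delta^2$ and $q_0=b/\|b\|$. Given orthonormal vectors $q_0,\dots,q_j$, compute

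$$
\xi_j=\frac{\mathcal P_{hq_j}^{-1}\widehat G(\mathrm{Exp}_z(hq_j))-\mathcal P_{-hq_j}^{-1}\widehat G(\mathrm{Exp}_z(-hq_j))}{2h}.
$$

Let $\beta_jq_{j+1}$, with $\beta_j\ge0$ and $\|q_{j+1}\|=1$, be the component of $\xi_j$ orthogonal to $q_0,\dots,q_j$. Define

$$\widehat Bq_j=\beta_{j-1}q_{j-1}+\langle\xi_j,q_j\rangle q_j+\beta_jq_{j+1},\qquad\beta_{-1}=0.$$

The process ends if $\beta_j=0$. Thus $\widehat B$ is a symmetric tridiagonal operator whose columns are generated on demand, at two estimates each. Entries that are never generated are taken to be zero.

**Algorithm 3** ($\mathrm{TCG}(z,b,\alpha,r)$). Set $E=\alpha r/2$, $w^0=0$ and $s^0=b$. For $j=0,1,\dots$:

1. If $s^j=0$, return $w^j$ as solved. Otherwise let $(\bar w,\bar s)$ be the average of the pairs $(w^i,s^i)$, $i\le j$, with weights proportional to $\|s^i\|^{-2}$.
2. If $\|\bar s\|\le\alpha$, return $\bar w$ as solved, with residual $\bar s$.
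3. If $m$ takes the value $-E$ on the ray $\{w^j-a\bar s:a\ge0\}$, return the first such point as a descent step.
4. Otherwise let $w^{j+1}$ minimize $m$ on the ray, and set $s^{j+1}=b+\widehat Bw^{j+1}$.

**Lemma B.1.** Suppose $\|\xi_j\|\le2L$ for all $j$. Then Algorithm 3 generates $n\le1+\sqrt{6Lr/\alpha}$ columns, $\|\widehat B\|\le6L$, and the output satisfies $\|w\|\le r$. A solved step satisfies

$$
-E\le m(w)\le0,\qquad\langle b,w\rangle\ge-2E,\qquad\widehat B[w,w]\le2E.\tag{4}
$$

*Proof.* The entries of the tridiagonal operator $\widehat B$ are at most $2L$ in absolute value, so $\|\widehat B\|\le6L$.

The conjugate gradient direction is

$$d^j=-s^j+\frac{\|s^j\|^2}{\|s^{j-1}\|^2}d^{j-1}=-\|s^j\|^2\sum_{i\le j}\frac{s^i}{\|s^i\|^2},$$

which is a positive multiple of $-\bar s$. If $\widehat B[d^j,d^j]\le0$, Step 3 returns. So the $w^j$ are conjugate gradient iterates, and $\widehat B$ is positive definite on the span of the completed directions. We use the standard facts that the residuals are orthogonal, the directions are conjugate, and $s^j\perp w^j$. Each iteration needs one new column.

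Orthogonality gives

$$\langle s^j,\bar s\rangle=\|\bar s\|^2=\Big(\sum_{i\le j}\|s^i\|^{-2}\Big)^{-1}.$$

Hence $m$ has initial slope $-\|\bar s\|<-\alpha$ per unit length along the ray. No step passes the minimizer on its ray, so a step of length $\ell$ decreases $m$ by at least $\alpha\ell/2$. The total decrease is at most $E$, so the total length is at most $r$. This bounds all iterates and their averages.

Conjugacy gives $\widehat B[d^j,d^j]\le\widehat B[s^j,s^j]\le6L\|s^j\|^2$. A completed Step 4 therefore decreases $m$ by

$$\frac{\|s^j\|^4}{2\widehat B[d^j,d^j]}\ge\frac{\|s^j\|^2}{12L}.$$

If $n'\ge1$ such steps are completed, the Cauchy–Schwarz inequality yields

$$\alpha^2<\Big(\sum_{j<n'}\|s^j\|^{-2}\Big)^{-1}\le\frac1{n'^2}\sum_{j<n'}\|s^j\|^2\le\frac{6L\alpha r}{n'^2}.$$

Since $n\le n'+1$, the bound on $n$ follows.

Finally, $s^j\perp w^j$ gives $\langle b,w^j\rangle=-\widehat B[w^j,w^j]=2m(w^j)\in[-2E,0]$. On the span of the completed directions, $m$ and $w\mapsto\widehat B[w,w]$ are convex, and the last iterate minimizes $m$. Averaging proves (4). ∎

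**Lemma B.2.** Let $B$ be symmetric, and suppose $\|\xi_j-Bq_j\|\le\zeta$ for $j<n$. Then $\|(\widehat B-B)w\|\le\sqrt{2n}\,\zeta\|w\|$ for all $w\in\operatorname{span}(q_0,\dots,q_{n-1})$.

*Proof.* Put $\pi_j=\xi_j-Bq_j$. The vectors $(\widehat B-B)q_j$ and $\pi_j$ have the same component orthogonal to $q_0,\dots,q_{j-1}$. For $i<j$, we have $\langle\widehat Bq_j,q_i\rangle=\langle\xi_i,q_j\rangle$, and hence $\langle(\widehat B-B)q_j,q_i\rangle=\langle\pi_i,q_j\rangle$. Bessel's inequality gives $\sum_{j<n}\|(\widehat B-B)q_j\|^2\le2n\zeta^2$, which implies the claim. ∎

## C Preliminary results for proofs

**Lemma C.1.** Let $x\in\Omega$ and $y\in S(x)$. Write $H=\mathcal H_yg$, $A=\mathcal G^2_{xy}g$ and $a=\mathcal G_yf$ at $(x,y)$.

(a) If a geodesic in $\Omega$ of length $\ell<D/\kappa$ joins $x$ to $x'$, then $\operatorname{dist}(y,S(x'))\le\kappa\ell$.

(b) The spectrum of $H$ lies in $\{0\}\cup[\mu,L_g]$, we have $a\in\operatorname{range}H$, and $A=AH^\dagger H$.

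*Proof.* (a) Move along the geodesic with $y$ fixed. As long as the pair stays in $\mathcal U$, we have $\|\mathcal G_yg\|\le L_g\ell$. The distance from $y$ to the solution set is then at most $\kappa\ell<D$. By continuity of this distance, the pair never leaves $\mathcal U$.

(b) Since $y$ is a minimizer, $0\preceq H\preceq L_gI$. Let $w$ be a unit eigenvector with eigenvalue $\lambda$, and let $y_s=\mathrm{Exp}_y(sw)$ with $s\downarrow0$. Then $\|\mathcal G_yg(x,y_s)\|=\lambda s+o(s)$.

Suppose $\lambda>0$. Write a point of $S(x)$ nearest to $y_s$ as $\mathrm{Exp}_y(u_s)$ with $\|u_s\|\le2s$. The gradient vanishes there, so $Hu_s=o(s)$ and $\langle u_s,w\rangle=o(s)$. Normal coordinates preserve distances up to a factor $1+o(1)$. Thus $\operatorname{dist}(y_s,S(x))\ge s-o(s)$, and the error bound gives $\lambda\ge\mu$.

Suppose $\lambda=0$. Then $\operatorname{dist}(y_s,S(x))=o(s)$, so $f(x,y_s)=F(x)+o(s)$ and $\langle a,w\rangle=0$. This proves $a\in\operatorname{range}H$.

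For small $\xi\in T_x\mathcal M_x$, part (a) gives a point $\mathrm{Exp}_y(u)\in S(\mathrm{Exp}_x\xi)$ with $\|u\|\le\kappa\|\xi\|$. Expanding its stationarity condition gives

$$Hu+A^*\xi=o(\|\xi\|).\tag{5}$$

Therefore $\operatorname{range}A^*\subseteq\operatorname{range}H$, which means $A=AH^\dagger H$. ∎

**Lemma C.2.** Let $H$ be symmetric, with spectrum within $\mathcal O_*(\eta^4)$ of $\{0\}\cup[\mu,L_g]$. Suppose $c=Hz_*+\mathcal O_*(\eta^4)$ with $\|z_*\|=\mathcal O_*(1)$. For small $\eta$, the vector $z=\mathrm{Solve}(H,c,\eta)$ is found with $\mathcal O(\sqrt\kappa\log(1/\eta))$ products, and

$$\|z\|=\mathcal O_*(1),\qquad\|Hz-c\|=\mathcal O_*(\eta^2).$$

*Proof.* The spectrum of $H_\eta=H+\eta^2I$ lies in $[\eta^2/2,2\eta^2]\cup[\mu/2,2L_g]$. The component of $c$ belonging to the first interval has norm $\mathcal O_*(\eta^4)$.

Take the degree-$n$ Chebyshev polynomial for the second interval, normalized to equal $1$ at $0$. Its absolute value is at most $1$ on $[0,2L_g]$, and at most $2e^{-n/\sqrt\kappa}$ on the second interval. MINRES minimizes the residual over all polynomials of degree at most $n$ with this normalization. Its residual is therefore $\mathcal O_*(\eta^4)$, and hence at most $\eta^3$, by step $\lceil4\sqrt\kappa\log(1/\eta)\rceil$.

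At termination, $\|z\|\le\|H_\eta^{-1}c\|+2\eta=\mathcal O_*(1)$ and $\|Hz-c\|\le\eta^3+\eta^2\|z\|$. ∎

## D Proofs of Section 3.3

### D.1 Proof of Proposition 3.1

Use the notation of Lemma C.1, and put $v=H^\dagger a$. Then $Hv=a$ and $\|v\|\le l_f/\mu$. By (5),

$$
F(\mathrm{Exp}_x\xi)-F(x)=\langle\mathcal G_xf,\xi\rangle+\langle v,Hu\rangle+o(\|\xi\|)=\langle\mathcal G_xf-Av,\xi\rangle+o(\|\xi\|).
$$

This proves differentiability and the formula.

Now join $(x,y)$ to a point $(x',y')$ inside $\mathcal U$ by moving first $x$ and then $y$ along geodesics, with total length $\ell'$. Mark quantities at $(x',y')$ by primes, and transport them back. For any vector $v'$,

$$A(v'-v)=AH^\dagger\big[(H-H')v'+(H'v'-a')+(a'-a)\big].$$

Since $\|AH^\dagger\|\le\kappa$, we obtain

$$
\|\mathcal G_xf'-A'v'-\mathcal GF(x)\|\le(1+\kappa)(L_f+\rho\|v'\|)\,\ell'+\kappa\|H'v'-a'\|.\tag{6}
$$

For a segment from $x$ to $x'$ of length $\ell<D/\kappa$, choose $y'\in S(x')$ nearest to $y$, and $v'=H'^\dagger a'$. Lemma C.1 gives $\ell'\le(1+\kappa)\ell$ and $H'v'=a'$. Then (6) shows that $\mathcal GF$ changes by at most $L_F\ell$. Longer segments follow by subdivision. ∎

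### D.2 Proof of Lemma 3.1

**Gradient steps.** In the first call, consider a point of the initial sublevel set of $g(x_0,\cdot)$. It satisfies $\gamma\le L_gD/2$, so the gradient step stays in $\mathcal U$ once $\delta^{1/4}L_g<1$. The step decreases $g$ by at least $\delta^{1/4}\gamma^2/2\ge\delta^{13/20}/2$. Hence $\gamma\le\delta^{1/5}$ after at most $2\Delta_g\delta^{-13/20}\le1/\delta$ steps.

In a later call, the stored $y$ was within $\tau/\mu$ of the solution set at the earlier point. Lemma C.1(a) keeps the pair in $\mathcal U$ as $x$ moves. Initially, therefore, $\gamma\le\tau+200L_g\delta^{1/4}\le\delta^{1/5}$.

**Newton steps.** Suppose $\tau<\gamma\le\delta^{1/5}$. A nearest solution has the form $\mathrm{Exp}_y(\bar u)$ with $\|\bar u\|\le\gamma/\mu$. By Lemma C.1(b), the spectrum of $\mathcal H_yg(x,y)$ is within $\rho\gamma/\mu$ of $\{0\}\cup[\mu,L_g]$. Also $\mathcal G_yg+\mathcal H_yg[\bar u]=\mathcal O_*(\gamma^2)$.

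So Lemma C.2 applies with $\eta=\gamma^{1/4}$ and $z_*=\bar u/\gamma$. The step has length $\mathcal O_*(\gamma)$ and stays in $\mathcal U$. The new gradient norm is $\mathcal O_*(\gamma^{3/2})$, which is at most $\gamma^{4/3}$. Since $(4/3)^{14}>50$, at most 14 steps reach $\gamma\le\tau$.

**The linear system.** Now $y$ is within $\tau/\mu$ of a solution. Transport $H^\dagger a$ from that solution to obtain $z_*$, and apply Lemma C.2 with $\eta=\tau^{1/4}$. Then (6), with $x'=x$, bounds the hypergradient error by $\mathcal O_*(\tau^{1/2})=\mathcal O_*(\delta^5)$. The value error is at most $l_f\tau/\mu$. Both are at most $\omega$ for small $\epsilon$.

There are at most 15 calls of Solve, each with $\eta\ge\tau^{1/4}$. This gives the stated costs. ∎

### D.3 Proof of Lemma 3.2

The distribution with mass $8/9$ at $1/2$ and mass $1/9$ at $-1$ has first three moments $1/3$, $1/3$ and $0$. Proposition 2.1 then gives (2).

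For (3), expand $F(\Gamma_z(au,bw))$ along its second segment. Then expand the four resulting coefficients along the first segment. For $|a|\|u\|,|b|\|w\|\le R$, this gives, with all tensors at $z$,

$$
\begin{aligned}
F(\Gamma_z(au,bw))={}&F(z)+\langle\mathcal GF,au+bw\rangle+\tfrac{a^2}2B[u,u]+ab\,B[u,w]+\tfrac{b^2}2B[w,w]\\
&+\tfrac{a^3}6\mathcal T[u,u,u]+\tfrac{a^2b}2\mathcal T[u,u,w]+\tfrac{ab^2}2\mathcal T[u,w,w]+\tfrac{b^3}6\mathcal T[w,w,w]\\
&+\mathcal O(L_pR^{p+1}).
\end{aligned}
$$

Average over $(a,b)=(\pm\sqrt{2\sigma},\sigma)$ with mass $1/4$ each, and $(0,-\sigma)$ with mass $1/2$. The means of $a^2$, $b^2$ and $a^2b$ are $\sigma$, $\sigma^2$ and $\sigma^2$. The other nonconstant monomials have mean zero. ∎

### D.4 Proof of Proposition 3.2

**Part (a).** We argue by induction along the calls. The steps $w_k$ have total length at most $4r/3$. Moreover, $\sigma_k\|w_k\|\le128r$, and $\sqrt{2\sigma_k}\|u_k\|\le32r$ for $k\ge1$. So all queries and segments lie within $200\delta^{1/4}$ of $x_t$, and hence in $\Omega$.

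Lemma 3.1 therefore applies. It gives $\|\xi_j\|\le L+\omega/h\le2L$, so Lemma B.1 applies too.

We have $\|e_k\|\le\sum_{j<k}\delta_j<2\delta$. Thus $\|b_k\|>2\delta$ whenever TCG is called. For $k\ge1$,

$$
b_k=\widehat G(z_k)-\mathcal P_{w_{k-1}}\big(\widehat G(z_{k-1})+\widehat B_{k-1}w_{k-1}\big),\tag{7}
$$

so $\|b_k\|\le7Lr_{k-1}+2\omega$. Consequently, TCG is called at a level $k\ge1$ only if

$$r_k>\delta/(28L).\tag{8}$$

There are thus $\mathcal O(1+\log_+(Lr/\delta))$ levels. Level $k$ costs $\mathcal O(1+2^{-k/2}\sqrt{Lr/\delta})$ estimates, and there are at most four trial points. Summing proves (a).

**Part (b): error terms.** At every level where TCG is called, (8) and the range of $r$ give $\delta_k\ge\delta^{3/2}$ and $1/r_k=\mathcal O_*(1/\delta)$. For small $\epsilon$ and $r\le r_*$, it follows that

$$
\omega\le\theta\min\{\delta_k,E_k\},\qquad L_pr_k^p\le\theta\delta_k,\qquad L_pr_k^{p+1}\le2\theta E_k.\tag{9}
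$$

If $p=1$, the trial point added in Step 2 decreases $F$ by at least $(4\delta-\omega)r-Lr^2/2\ge3\delta r$. The iteration is then accepted unless it has already stopped. From now on let $p>1$.

The central difference cancels the $\mathcal T$ term in Proposition 2.1. So Lemma B.2 applies to $B_k:=B_{z_k}$ with $\zeta=L_p\delta^{2(p-1)}+\delta^2$. Since $r/\delta=\mathcal O_*(\delta^{-(p-1)/p})$ and $n\le1+\sqrt{6Lr/\delta}$,

$$\sqrt{2n}\,\zeta\,r/\delta=\mathcal O_*\big(\delta^{-\frac{5(p-1)}{4p}}(\delta^{2(p-1)}+\delta^2)\big)\to0.$$

For small $\epsilon$ we therefore have

$$\|(\widehat B_k-B_k)w_k\|\le\theta(\delta/r)r_k\le\theta\delta_k.\tag{10}$$

All $\mathcal O$ constants below are absolute, and $\theta$ is chosen small enough against them. Write $m_k$ for the model at level $k$, $\mathcal T_k=\mathcal T_{z_k}$, and $\chi_k=\frac16\mathcal T_k[w_k,w_k,w_k]$.

**Levels that continue.** For a solved step, Proposition 2.1, (9) and (10) give

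$$
\widehat F(z_{k+1})-\widehat F(z_k)-\langle e_k,w_k\rangle=m_k(w_k)+\chi_k+\mathcal O(\theta E_k).\tag{11}
$$

If Step 1(e) does not exit, then (4) gives $\chi_k\le2E_k+\mathcal O(\theta E_k)$. Hence

$$
\begin{aligned}
B_{k+1}[u_{k+1},u_{k+1}]&=B_k[w_k,w_k]+6\chi_k+\mathcal O(\theta E_k)\\
&\le(14+\mathcal O(\theta))E_k\le128E_{k+1}.
\end{aligned}\tag{12}
$$

Such a level increases $\widehat F$ by at most $E_k+2\delta r_k=(8^{-k}+4\cdot4^{-k})E_0$. So at every level that is reached,

$$\widehat F(z_k)\le\widehat F(x_t)+7E_0.\tag{13}$$

Unless the algorithm stops, Step 1 ends in one of three ways.

**Case 1: a descent step at level 0.** By (2), (9) and (10), a weighted mean of the two trial values is

$$\widehat F(x_t)+\tfrac13m_0(w_0)+\mathcal O(\theta E_0)\le\widehat F(x_t)-E_0/4.$$

The iteration is accepted.

**Case 2: an exit at Step 1(e).** By (11) and $m_k(w_k)\le0$, we have $\chi_k\ge E_k/2$. By (4), (9) and (10),

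$$-\langle\mathcal GF(z_k),w_k\rangle\le2E_k+(2\delta+\omega)r_k\le\sigma_kE_k,\qquad\tfrac12B_k[w_k,w_k]\le2E_k.$$

Since $\sigma_k\|w_k\|\le128r$, Proposition 2.1 gives

$$
\begin{aligned}
F(\mathrm{Exp}_{z_k}(-\sigma_kw_k))-F(z_k)&\le(3\sigma_k^2-\sigma_k^3/2)E_k+\mathcal O(\theta E_0)\\
&\le-\tfrac14\sigma_k^2E_k+\mathcal O(\theta E_0).
\end{aligned}
$$

**Case 3: a descent step at a level $k\ge1$.** Apply the second and fourth expansions of Proposition 2.1 to (7). With (9) and (10), this gives

$$b_k=\tfrac12\mathcal T_k[u_k,u_k,\cdot]+\mathcal O(\theta\delta_k).$$

Therefore

$$\tfrac12\big(\mathcal T_k[u_k,u_k,w_k]+B_k[w_k,w_k]\big)=m_k(w_k)+\mathcal O(\theta E_k)\le-\tfrac34E_k.$$

By (3) and (12), some trial point $z$ satisfies

$$
F(z)-F(z_k)\le\big(64\sigma_k-\tfrac34\sigma_k^2\big)E_k+\mathcal O(\theta E_0)\le-\tfrac14\sigma_k^2E_k+\mathcal O(\theta E_0).
$$

In Cases 2 and 3, we have $\sigma_k^2E_k/4=4096\cdot2^kE_0$. This exceeds the increase in (13) and all error terms by more than $E_0/4$. The iteration is accepted. ∎

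### D.5 Proof of Theorem 3.1

For small $\epsilon$, the initial radius $\delta^{1/4}$ exceeds $r_*$, because $1/p\ge1/3$. By Proposition 3.2(b), the radius is halved only when $r>r_*$. An accepted iteration decreases $F$ by at least $\delta r/8-2\omega>0$. By induction, the hypotheses of Proposition 3.2 hold at every iteration.

Let $r^{(t)}$ be the radius at iteration $t$, and let $\mathcal A$ be the set of accepted iterations. Telescoping the stored values gives

$$\sum_{t\in\mathcal A}\frac{\delta r^{(t)}}8\le\Delta+2\omega\le2\Delta.$$

Since $r^{(t)}\ge r_*/2$, it follows that

$$|\mathcal A|\le\frac{32\Delta}{\delta r_*},\qquad\sum_{t\in\mathcal A}\sqrt{r^{(t)}}\le\frac{16\sqrt2\,\Delta}{\delta\sqrt{r_*}}.$$

There are $\mathcal O_*(\log(1/\delta))$ other iterations. Hence the algorithm stops, and its output satisfies $\|\mathcal GF\|\le4\delta+\omega\le\sqrt\epsilon$. Proposition 3.2(a) gives

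$$N=\mathcal O\Big(\frac\Delta{\delta r_*}+\frac{\Delta\sqrt L}{\delta^{3/2}\sqrt{r_*}}\Big)+\mathcal O_*\big(\delta^{-1/2}\log(1/\delta)\big).$$

For small $\epsilon$ we have $Lr_*/\delta\ge\theta$, with equality if $p=1$. So the second term dominates the first up to an absolute constant. For small $\epsilon$, the $\mathcal O_*$ terms in $T$ and $N$ are absorbed as well. Substituting $r_*$ and $\delta$ proves both bounds. ∎

### D.6 Proof of Corollary 3.1

(a) Combine Theorem 3.1 with Lemma 3.1. The extra $1/\delta$ gradients of the first call are of lower order.

(b) Run the algorithm from $(x_0,y_0)$ with tolerances $\epsilon^{(i)}=4^{-i}n^{-1/2}$, $i=0,1,\dots$, until the budget is spent. Return the last output. Write the bound on $N$ as $K\epsilon^{-a}$, where $a=(3p+1)/(4p)\in[5/6,1]$.

For large $n$, all tolerances are below $\epsilon_0$ and the first run finishes. Runs $0,\dots,i$ together cost at most $2K(\epsilon^{(i)})^{-a}$. The first unfinished run therefore has tolerance at most $(2K/n)^{1/a}$, and the preceding tolerance is four times that of this run.

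(c) By the implicit function theorem, the unique minimizer and $F$ are smooth in $x$. Take $\Omega=\mathcal M_x$. The initial sublevel set of $g(x_0,\cdot)$ is bounded, so some finite $D$ satisfies Assumption 3.2. Then $\mathcal U$ is relatively compact, and all the required constants are finite, including $L_3$. ∎

## E Proofs for Section 3.4

### E.1 Proof of Theorem 3.2(a)

Inside Solve, build a tridiagonal operator $\widehat H$ as in Appendix B, using

$$\xi_j=\tau^{-2}\big(\mathcal P_{\tau^2q_j}^{-1}\mathcal G_yg(x,\mathrm{Exp}_y(\tau^2q_j))-\mathcal G_yg(x,y)\big).$$

This differs from $Hq_j$ by at most $\rho\tau^2$, where $H=\mathcal H_yg(x,y)$.

Suppose $n\le1/\delta$ columns have been generated. Let $\Pi$ be the projector onto $\operatorname{span}(q_0,\dots,q_{n-1})$, and put $W=(\widehat H-H)\Pi$. The symmetric operator

$$H'=H+W+W^*-\Pi W$$

agrees with $\widehat H$ on that span. By Lemma B.2, $\|H'-H\|\le3\sqrt{2n}\rho\tau^2\le\tau\le\eta^4$.

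So the first $n$ iterations are exact MINRES iterations for $H'+\eta^2I$, and $H'$ satisfies the hypotheses of Lemma C.2. The iteration bound of that lemma is less than $1/\delta$ for small $\epsilon$. Hence Solve stops within this bound. The conclusions of the lemma also hold for $H$, because $\|H'-H\|\le\eta^4$.

Finally, replace $\mathcal G^2_{xy}g[v]$ by $\tau^{-1}\big(\mathcal G_xg(x,\mathrm{Exp}_y(\tau v))-\mathcal G_xg(x,y)\big)$. The added error is $\mathcal O_*(\tau)$. Lemma 3.1 therefore remains valid, with each product replaced by $\mathcal O(1)$ gradients. ∎

### E.2 Proof of Theorem 3.2(b)

**Replacing values.** Every point whose value is read is reached from $x_t$ along a broken geodesic specified in Algorithm 2. Set $\widehat F(x_0)=0$. Define the increment of $\widehat F$ along each segment $c$ by applying Simpson's rule to

$$\int_0^1\langle\widehat G(c(a)),c'(a)\rangle\,da.$$

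This costs $\mathcal O(1)$ estimates per segment.

On a segment of length $\ell$, the exact integrand is within $L_p\ell^{p+1}$ of a polynomial of degree at most two. This follows from Proposition 2.1, or from Definition 2.1 if $p=1$. So the increment has error at most $2L_p\ell^{p+1}+\omega\ell$.

If $r_*/2\le r\le r_*$, this error is $\mathcal O(\theta E_k)$ between $z_k$ and $z_{k+1}$, and $\mathcal O(\theta E_0)$ between $x_t$ and any trial point. Section D.4 uses values only through such differences, and only to this accuracy. So Proposition 3.2(b) still holds, with a smaller absolute $\theta$. At such a radius, an accepted iteration decreases $F$ by at least half its estimated decrease.

**Controlling larger radii.** At larger radii, an estimated decrease may be false. For $i=0,1,\dots$, define copy $i$ of the algorithm as follows. Whenever an iteration is rejected, or an accepted value falls below $-2^{i+1}$, the copy halves $r$ and returns to $x_0$. It thus performs at most $1+2^{i+4}/(\delta r)$ iterations at radius $r$.

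If $2^i\ge\Delta$, neither event can occur at a radius in $(r_*/2,r_*]$. So copy $i$ stops at that radius at the latest. Since $\Omega=\mathcal M_x$, Proposition 3.2(a) needs no sublevel condition. Summing its bound over the dyadic radii shows that this copy uses $\mathcal O(2^iN_p/\Delta)$ estimates.

**Scheduling.** All copies share the first estimate at $x_0$. Give the $j$-th further estimate to copy $i$, where $2^i$ is the largest power of two dividing $j$. Then copy $i$ receives $n$ of the first $2^{i+1}n$ estimates. Taking the least $i\ge0$ with $2^i\ge\Delta$ shows that some copy stops within $\mathcal O((1+\Delta)^2N_p/\Delta)$ estimates in total.

Lemma 3.1 applies to every call of every copy, because $\Omega=\mathcal M_x$ and $r\le\delta^{1/4}$. So the first output of any copy is $\epsilon$-stationary, and the oracle counts follow. This argument uses Algorithm 1 only through Lemma 3.1, so it can be combined with part (a). ∎
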